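# Exact Limits of Linear Real-Time Pricing in Large Load Scheduling Markets with Private Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a market in which many small strategic agents have private Gaussian loads and hard deadlines, and observe only past aggregate demand. We consider symmetric, stationary, stable linear strategies that form an asymptotic Nash equilibrium as the market grows.

When all agents have deadline $L\ge2$ and the arriving load has unit variance, we solve this model exactly. Cooperating agents with linear strategies can bring the variance of aggregate demand arbitrarily close to $4^{1-L}$. Under marginal cost pricing, every equilibrium has limiting variance $\sin^2\frac{\pi}{4L-2}$, and the backlog variance diverges. Over all time-invariant linear pricing rules that react to aggregate demand within $L$ periods, the infimum of the equilibrium variance is $\sin^4\frac{\pi}{2L}$. We determine the whole efficiency-risk front that these rules can induce, with an explicit rule for each point.

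For an arbitrary mix of deadlines up to $L$, we prove that equilibria exist and that lower bounds of order $L^{-2}$ and $L^{-4}$ persist. Within this class, therefore, a large market with a common deadline has a price of anarchy exponential in $L$, whichever rule is used.

## 1. Introduction

Flexible loads, such as vehicle charging or batch computing, can be moved in time provided they finish by a deadline. Real-time pricing aims to use this flexibility without collecting anyone's private data: the operator meters aggregate demand, posts a price, and lets the agents schedule. One might expect that with enough agents and a well-chosen pricing rule, this works as well as cooperation. We determine how well it works in a linear-Gaussian market.

Our starting point is the dynamic oligopoly model of Huang, Roozbehani and Dahleh [1]. They identify a tradeoff between efficiency and risk. In the time-invariant version of their model, these are measured by the variance of aggregate demand and the variance of aggregate backlog. They assume that all backlogs are public. For $L=2$ they solve the game, and they find that the equilibrium approaches the cooperative strategy as agents are replicated. They close with two problems:

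1. What happens in a large market whose state is not public?
2. Which pricing rule should the operator choose? In [1] this is a nonconvex program with an equilibrium constraint, and it is left unsolved.

We answer both for a market in which loads are private and past aggregate demand is public. Throughout, loads are centered and Gaussian, and strategy profiles are symmetric, stationary, stable and linear. An equilibrium is a sequence of profiles in which the gain from a deviation, linear or not, is negligible relative to an agent's own price impact cost (Definition 1). For a common deadline $L$, the least limiting variance of aggregate demand is as follows.

| Market architecture | Variance | Order |
|---|---|---|
| Non-cooperative, marginal cost pricing (every equilibrium) | $\sin^2\frac{\pi}{4L-2}$ | $L^{-2}$ |
| Non-cooperative, best linear rule reacting within $L$ periods (infimum) | $\sin^4\frac{\pi}{2L}$ | $L^{-4}$ |
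| Cooperative, same information (infimum) | $4^{1-L}$ | $4^{-L}$ |

The three values agree at $L=2$. Marginal cost pricing falls short of cooperation from $L=3$ on, and every rule in our class falls short from $L=4$ on.

The mechanism is simple to describe. In a large market, agents trade away every predictable price change. Each agent's timing is then decided by his own price impact, however small it is. The same trading also undoes most of the operator's design: up to positive scaling, only one parameter of the pricing rule survives in the impact that an agent faces. Equilibrium becomes a question about a Toeplitz form and a polynomial with no zeros in the unit disk, which we solve.

Several ingredients come from earlier work. That unpredictable prices respond to the surprise in order flow is a theme of Kyle [2], of Madhavan, Richardson and Roomans [3], and of propagator models [4]. Vodret et al. [5] derive a stationary impact kernel from an equilibrium with one long-lived insider and exogenous noise trades, and solve it numerically apart from special cases. The link between positivity of the kernel and the absence of manipulation is due to Huberman and Stanzl [6] and to Alfonsi, Schied and Slynko [7]. Rostek and Weretka [8] and Lee and Kyle [9] show that market power can survive in large auctions with private information. Sannikov and Skrzypacz [10] study dynamic trading with private inventories.

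In load scheduling, Nakahira, Ferragut and Wierman [11] show that a constant service rate is optimal when each job uses only its own data, which corresponds to variance $1/L$ in our units. Pricing rules for flexible demand are designed in [12, 13], and [14] gives a storage model in which competition does restore efficiency. Our cooperative bound is a direct use of the classical fact that strictly causal feedback cannot reduce a prediction error. To our knowledge, the large-market reduction, its exact solution, and the bounds over all linear pricing rules are new.

Section 2 sets up the model, and Section 3 reduces the large market to a finite-dimensional problem. Section 4 solves the case of a common deadline, and Section 5 treats mixed deadlines. Section 6 concludes. All proofs are in the Appendix.

## 2. System Model

Fix $L\ge2$ and put $n=L-1$. The variable $z$ also denotes the one-period delay. For a power series $f=\sum f_kz^k$, let $\|f\|^2=\sum f_k^2$, and let $[f]$ be the lower triangular Toeplitz matrix $(f_{j-k})$, of the size required by the context. We write $f\equiv\tilde f$ if the first $L$ coefficients agree. Vectors are identified with polynomials, and all coefficients are real. A polynomial is *outer* if it has no zero in the open unit disk.

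### 2.1 Agent Arrival Process

The set of types is $\mathcal L\subseteq\{1,\dots,L\}$, with $L\in\mathcal L$. In each period $s\in\mathbb Z$, $K$ agents of each type arrive. An agent of type $l$ has a load $d\sim N(0,\sigma_l^2/K)$, where $\sigma_l>0$. Loads are independent, and units are chosen so that $\sum_l\sigma_l^2=1$. The case $\mathcal L=\{L\}$ is that of a *common deadline*.

The agent consumes $\mathbf u=(u_0,\dots,u_{l-1})$ in periods $s,\dots,s+l-1$, subject to $\sum_ju_j=d$. As in [1, Chapter 4], loads are centered and consumption may be negative.

Let $D_l(t)$ be the total load of the type $l$ agents arriving at $t$. Let $D=\sum_lD_l$, and let $U(t)$ be aggregate demand. When choosing $u_j$, an agent knows only $d$, his own earlier actions, and $U(t)$ for $t<s+j$.

### 2.2 Resource Pricing

A *pricing rule* is an absolutely summable series $\eta$, not all of whose first $L$ coefficients vanish. It sets

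$$p(t)-p(t-1)=\sum_{k\ge0}\eta_kU(t-k).$$

Marginal cost pricing, $p=U$, is the rule $\eta=1-z$. The class also contains smoothed prices, prices posted one period ahead, and integral control. The condition on the first $L$ coefficients excludes rules, such as a flat tariff, under which no agent can affect any price he pays.

Positive multiples of $\eta$ give the same incentives, so we normalize $\max_{k\le n}|\eta_k|=1$. Explicit rules below are stated up to this factor.

An agent arriving at $s$ minimizes

$$J=\mathbb E\sum_ju_j\big(p(s+j)-p(s-1)\big).$$

This is his expected payment apart from the term $d\,p(s-1)$, which he cannot influence.

### 2.3 Strategies and State Evolution

In a *linear profile*, every agent of type $l$ uses

$$u_j=\alpha_{l,j}\,d+y_{j-1}-y_j,\qquad y_j=(\beta_{l,j}U)(s+j)\ \ (0\le j\le l-2),\qquad y_{-1}=y_{l-1}=0 .$$

The *schedule* $\alpha_l$ is a polynomial of degree less than $l$ with $\alpha_l(1)=1$. Each $\beta_{l,j}$ is absolutely summable and has zero constant term. This is the general symmetric time-invariant linear strategy, with summable feedback, that meets the deadline.

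Summing over agents gives

$$U=W-(1-z)\beta U,\qquad W=\sum_l\alpha_lD_l,\qquad \beta=K\sum_{l,j}\beta_{l,j}.$$

The profile is *stable* if $1+(1-z)\beta$ has no zero in the closed unit disk. Its reciprocal $S$ is then absolutely summable by Wiener's lemma. The stationary demand is $U=SW$, and $S(0)=S(1)=1$.

The aggregate backlog at the end of period $t$ satisfies $Y(t)=Y(t-1)+D(t)-U(t)$.

### 2.4 Market Architectures

In the *cooperative* architecture, the agents may agree on any stable linear profile.

In the *non-cooperative* architecture, an agent's load has order $K^{-1/2}$, so his own price impact costs him an amount of order $1/K$. We require optimality on this scale.

**Definition 1 (Limit equilibrium).** A sequence of pricing rules and stable linear profiles, indexed by market sizes $K\to\infty$, is a *limit equilibrium* if the following hold.

- **(E1)** Every agent has $\mathbb E|\mathbf u|^2=O(1/K)$.
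- **(E2)** For each constant $C$, the largest reduction in $J$ that an agent can obtain by switching to a strategy, linear or not, with $\mathbb E|\mathbf u|^2\le C/K$ is $o(1/K)$.

Any sequence of exact Nash equilibria in stable linear profiles that satisfies (E1) is a limit equilibrium. Our lower bounds and convergence statements therefore cover such sequences. Our existence statements concern limit equilibria only.

### 2.5 Welfare Metrics

Following [1], we measure inefficiency by $V=\mathbb E\,U(t)^2$ and risk by $Z=\mathbb E\,Y(t)^2$. The backlog used in [1] is $X(t)=Y(t-1)+D(t)=U(t)+Y(t)$, whose variance is $Z+1$.

The operator minimizes $V+wZ$ for a weight $w>0$. We write $w=\kappa^2/(1-\kappa)$ with $\kappa\in(0,1)$. Taking expectations in the identity

$$U^2+(w+\kappa)Y^2-\kappa X^2=\frac{(U-\kappa X)^2}{1-\kappa}$$

gives

$$V+wZ=\kappa+\frac{\mathbb E(U-\kappa X)^2}{1-\kappa}.\tag{1}$$

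A planner who sees all backlogs thus attains the value $\kappa$, by setting $U=\kappa X$.

## 3. Equilibrium in a Large Market

Given the schedules, let $A$ be the outer polynomial of degree at most $n$ with

$$|A|^2=\sum_l\sigma_l^2|\alpha_l|^2\ \text{ on the unit circle},\qquad A(1)=1 .$$

Write $A=aP$ with $P(0)=1$. Since $P=\prod_{i=1}^n(1-r_iz)$ with complex numbers $|r_i|\le1$,

$$a=\frac1{P(1)}\ge2^{-n},\qquad |P_n|\le1,\qquad \|P\|\le2^n,\qquad |P(z)|\ge(1-|z|)^n\ \text{ for }|z|\le1.\tag{2}$$

The number $a$ is the standard deviation of the one-step prediction error of aggregate demand. It controls both welfare metrics.

**Lemma 1.** Every stable linear profile satisfies

$$V\ge a^2,\qquad V+wZ\ge\kappa+\frac{(a-\kappa)^2}{1-\kappa}.$$

*Proof.* See Appendix A.1.

It remains to find which values of $a$ are compatible with incentives. For a power series $G$, put $Q_G(\xi)=\xi'[G]\xi$. This is the cost of executing the schedule $\xi$ against the impact kernel $G$. It depends on $\xi$ only through the function $|\xi|^2$ on the unit circle, and it is linear in that function.

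**Definition 2 (Reduced equilibrium).** Schedules $(\alpha_l)$ and real numbers $(g,\gamma)\neq(0,0)$ form a *reduced equilibrium* if each $\alpha_l$ minimizes $Q_G(\xi)$ subject to $\deg\xi<l$ and $\xi(1)=1$, where

$$G=\frac{g-\gamma z}{(1-z)P}.$$

**Proposition 1 (Reduction).**

(a) Every limit equilibrium with bounded $V$ has a subsequence along which the schedules converge to those of a reduced equilibrium.

(b) Under marginal cost pricing, $V$ is bounded in every limit equilibrium. The subsequence in (a) can be chosen so that $g=\gamma=1$ and $V\to a^2$, and so that $Z\to\infty$ if $a\neq1$.

*Proof.* See Appendix A.3.

The converse that we need is Lemma 3 in Appendix A.4.

**Remark 1 (What the operator controls).** The rule $\eta$ has infinitely many coefficients and may depend on $K$. It enters the agents' limiting problem only through $(g,\gamma)$. These are the responses of the price to a unit surprise in demand: $g$ immediately, and $g-\gamma$ at every later lag.

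## 4. Tradeoff Analysis for a Common Deadline

In this section $\mathcal L=\{L\}$. Define

$$\Phi_\kappa(b)=\kappa+\frac{\big(\max\{b-\kappa,0\}\big)^2}{1-\kappa}.$$

### 4.1 Cooperation and Marginal Cost Pricing

**Proposition 2 (Cooperative front).** For every $K$, the infima over stable linear profiles are

$$\inf\,(V+wZ)=\Phi_\kappa(2^{1-L}),\qquad \inf V=4^{1-L}.$$

*Proof.* See Appendix A.1.

The second infimum is approached by the binomial schedule $\big(\frac{1+z}2\big)^{n}$, together with feedback that absorbs the predictable part of demand.

**Theorem 1 (Marginal cost pricing).** With a common deadline and marginal cost pricing, limit equilibria exist. In every one of them,

$$V\to\sin^2\frac{\pi}{4L-2},\qquad Z\to\infty,$$

and the outer factor of the schedule converges:

$$A\to\sin\frac{\pi}{4L-2}\Big(1+2\sum_{k=1}^{n}\cos\frac{k\pi}{2L-1}\,z^k\Big).$$

*Proof.* See Appendix A.7.

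### 4.2 The System Operator's Problem

**Theorem 2 (Optimal pricing).** Assume a common deadline, and let $a_*=\sin^2\frac{\pi}{2L}$.

(a) Every limit equilibrium, under any sequence of pricing rules as in Section 2.2, satisfies

$$\liminf V\ge a_*^2,\qquad \liminf\,(V+wZ)\ge\Phi_\kappa(a_*).$$

(b) For each $\kappa\in(0,1)$ there are a pricing rule, independent of $K$, and a limit equilibrium under it with $V+wZ\to\Phi_\kappa(a_*)$. With $a=\max\{\kappa,a_*\}$, the limits are

$$V=a^2+\frac{\kappa(1-a)^2}{2-\kappa},\qquad Z=\frac{(1-a)^2}{\kappa(2-\kappa)}.\tag{3}$$

For $\kappa\le1-a_*$ one may take

$$\eta=\frac{1-(1-\kappa)z}{1-(1-\kappa/a)z}.\tag{4}$$

Letting $\kappa\downarrow0$ shows that the bound $a_*^2=\sin^4\frac{\pi}{2L}$ is sharp.

*Proof.* See Appendix A.8.

Part (b) asserts that an optimal equilibrium exists under the stated rule. It does not assert that this equilibrium is unique.

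**Remark 2 (Form of the optimal rule).** For $a_*\le\kappa\le1-a_*$, rule (4) is proportional-integral: the price is $(1-\kappa)U(t)$ plus $\kappa$ times cumulative demand. It attains the complete-information value $\kappa$, although no agent reports anything.

For $\kappa<a_*$ the incentive constraint binds. In the equilibrium we construct, the limiting schedule is then the half sine wave

$$\alpha_{L,j}=\sin\frac{\pi}{2L}\,\sin\frac{(2j+1)\pi}{2L}.$$

### 4.3 Welfare Impacts

The planner, the cooperative market and the optimally priced market have the values $\Phi_\kappa(0)$, $\Phi_\kappa(2^{1-L})$ and $\Phi_\kappa(a_*)$. Their fronts coincide at the low-risk end and separate at the efficient end. The least demand variances are:

| $L$ | Marginal cost pricing | Optimal pricing | Cooperation |
|---|---|---|---|
| 2 | $0.25$ | $0.25$ | $0.25$ |
| 3 | $0.0955$ | $0.0625$ | $0.0625$ |
| 4 | $0.0495$ | $0.0214$ | $0.0156$ |
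| 8 | $0.0109$ | $1.4\cdot10^{-3}$ | $6.1\cdot10^{-5}$ |
| 24 | $1.1\cdot10^{-3}$ | $1.8\cdot10^{-5}$ | $1.4\cdot10^{-14}$ |

For $L\ge3$, marginal cost pricing is dominated in both metrics. Rule (4) with a small fixed $\kappa$ admits an equilibrium with lower demand variance and bounded risk.

## 5. General Deadlines: Fundamental Limits

The gap between pricing and cooperation persists when deadlines differ. Uncontrollable loads, which have type 1, are allowed in this section.

**Theorem 3 (Mixed deadlines).** Let the types and the variances $\sigma_l^2$ be arbitrary, with longest deadline $L\ge2$ and shortest deadline $m$.

(a) Under marginal cost pricing, limit equilibria exist. In every one of them, $Z\to\infty$ and $\liminf V\ge1/(81L^2)$.

(b) Under any sequence of pricing rules as in Section 2.2, every limit equilibrium has $\liminf V\ge1/(100L^4)$.

(c) The infimum of $V$ over stable linear profiles is at most $4^{1-m}$.

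*Proof.* See Appendix A.9.

The ratio of the best equilibrium variance to the cooperative infimum is thus at least $4^{m-1}/(100L^4)$. This is exponential in $L$ whenever all deadlines are at least a fixed fraction of $L$.

## 6. Conclusion

We solved the large-market problem and the pricing problem of [1] in a linear-Gaussian model with private loads and a common deadline. Competition removes predictable price changes, but the timing of each load is still governed by its owner's price impact. Linear pricing can lower demand variance from order $L^{-2}$ to order $L^{-4}$ and no further, while cooperation with the same information makes it exponentially small. The polynomial lower bounds hold for every mix of deadlines.

Two questions remain open. The first is whether exact equilibria exist at finite $K$ near the limit equilibria constructed here. The second is whether nonlinear pricing rules or nonlinear strategy profiles can pass the $L^{-4}$ barrier.

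## Appendix A. Proofs

We use three classical facts; see [15].

**(F1) Fejér–Riesz and Kolmogorov–Szegő.** A nonzero nonnegative cosine polynomial equals $|A|^2$ on the unit circle, for a real outer polynomial $A$ of the same degree that is unique up to sign. A stationary Gaussian sequence with this spectral density equals $A\epsilon$, where $\epsilon$ is standard white noise generating the same past. By uniqueness and Hurwitz's theorem, the factor $A$ of Section 3 depends continuously on $\sum_l\sigma_l^2|\alpha_l|^2$.

**(F2) Carathéodory–Toeplitz.** A real positive semidefinite Toeplitz matrix has entries $\int\zeta^{j-k}d\mu(\zeta)$, for a nonnegative measure $\mu$ on the unit circle that is invariant under conjugation.

**(F3) Herglotz.** Call a real rational function $F$ *positive* if it is analytic with $\operatorname{Re}F>0$ in the open disk, and *odd* if $F(1/z)=-F(z)$. If $F$ is positive, then so is $1/F$, and $|F_k|\le2F(0)$ for all $k$. The positive odd functions are the real, nonempty, finite positive combinations of the kernels $\frac{\zeta+z}{\zeta-z}$ with $|\zeta|=1$.

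### A.1 Proofs of Lemma 1 and Proposition 2

*Proof of Lemma 1.* By (F1), $W=A\epsilon$. By stability, $U$, $W$ and $\epsilon$ generate the same past. Thus

$$U=\psi\epsilon,\qquad \psi=SA,\qquad \psi_0=a,\qquad \psi(1)=1,$$

and $V=\|\psi\|^2\ge a^2$.

Let $c_k=\mathbb E[Y(t)\epsilon(t-k)]$. For $k\ge1$, $D(t)$ is independent of $\epsilon(t-k)$, so the backlog recursion gives $c_k=c_{k-1}-\psi_k$. Bessel's inequality gives $c_k\to0$. Hence

$$c_k=1-\psi_0-\dots-\psi_k,\qquad Z\ge\sum_{k\ge0}c_k^2.\tag{5}$$

In particular, $\mathbb E[X(t)\epsilon(t)]=a+c_0=1$. So $U(t)-\kappa X(t)$ has covariance $a-\kappa$ with $\epsilon(t)$, and (1) gives the second inequality. ∎

**Lemma 2.** Suppose that $A$ has no zero in the closed disk. Let $\psi$ be rational, with no zero or pole in the closed disk, and with $\psi(0)=a$ and $\psi(1)=1$. Set

$$\beta_{L,0}=\frac{A-\psi}{K(1-z)\psi},$$

and let all other $\beta_{l,j}$ vanish. This profile is stable, and $U=\psi\epsilon$. If $\mathcal L=\{L\}$ and $\alpha_L=A$, then $\epsilon=D$ and $Z=\|(1-\psi)/(1-z)\|^2$.

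*Proof.* The function $A-\psi$ vanishes at $0$ and at $1$, so $\beta_{L,0}$ is summable with zero constant term. Also $1+(1-z)\beta=A/\psi$. In the last case $W=AD$ and $(1-z)Y=(1-\psi)D$. ∎

We use this lemma mainly with

$$\psi_{a,\kappa}=\frac{a+(\kappa-a)z}{1-(1-\kappa)z},\qquad 0<\kappa<\min\{1,2a\}.$$

Its coefficients are $a$ and $(1-a)\kappa(1-\kappa)^{k-1}$ for $k\ge1$. Moreover,

$$\frac{1-\psi_{a,\kappa}}{1-z}=\frac{1-a}{1-(1-\kappa)z}.$$

The squared norms of these two series are the values of $V$ and $Z$ in (3). They satisfy $V+wZ=\kappa+(a-\kappa)^2/(1-\kappa)$.

*Proof of Proposition 2.* The lower bounds follow from Lemma 1 and (2). The schedules $\big(\frac{1+rz}{1+r}\big)^n$ with $0\le r<1$ have no zero in the closed disk, and they realize every $a\in(2^{-n},1]$. Apply Lemma 2 with $\psi_{a,\kappa}$ and let $a\downarrow\max\{\kappa,2^{-n}\}$. For the second infimum, also let $\kappa\downarrow0$. ∎

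### A.2 The problem of a single agent

Fix a stable profile and an agent of type $l$ who arrives at time $0$. Let $\mathcal H=\sigma(U(t):t<0)$. Let $\mathbf U$, $\mathbf W$ and $\mathbf p$ be the vectors with entries $U(j)$, $W(j)$ and $p(j)-p(-1)$ for $0\le j<l$.

The agent's prescribed strategy has the form

$$\mathbf u=\alpha_ld+B\mathbf U+\mathbf v,$$

where $B$ is strictly lower triangular and $\mathbf v$ is $\mathcal H$-measurable.

The market equation is $[S]^{-1}\mathbf U=\mathbf W$, up to an $\mathcal H$-measurable term. If the agent plays an arbitrary $\mathbf u$, its right side changes by $\mathbf u-\alpha_ld-B\mathbf U-\mathbf v$. The vector $\mathbf W-\alpha_ld$ involves only other agents' loads. Therefore

$$\mathbf U=\mathbf U^0+S_B\mathbf u,\qquad \mathbf p=\mathbf p^0+G_B\mathbf u,$$

where

$$S_B=([S]^{-1}+B)^{-1},\qquad G_B=\Big[\frac{\eta}{1-z}\Big]S_B .$$

Here $(\mathcal H,\mathbf U^0,\mathbf p^0)$ is independent of $d$ and does not depend on the agent's strategy.

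The agent knows his earlier actions, so his information at age $j$ is

$$\mathcal F_j=\sigma(d,\mathcal H,U^0_0,\dots,U^0_{j-1}),$$

whatever strategy he uses. His problem is to minimize

$$J=\mathbb E[\mathbf u'\mathbf p^0+\mathbf u'G_B\mathbf u]\tag{6}$$

over $(\mathcal F_j)$-adapted vectors $\mathbf u$ with $\mathbf 1'\mathbf u=d$.

### A.3 Proof of Proposition 1

*Step 1: compactness.* We have $2^{-n}\le a\le\sqrt V$ and $\sum_l\sigma_l^2\|\alpha_l\|^2=\|A\|^2\le4^na^2$. Also $\|\psi\|^2=V$. So the $L\times L$ matrices $[A]$, $[\psi]$ and $[S]$ are bounded, and so are their inverses.

Pass to a subsequence along which these matrices, the schedules and $[\eta]$ converge. Then $[\eta S/(1-z)]$ converges to a Toeplitz matrix $[G]$. It is nonzero by the normalization of $\eta$.

*Step 2: an agent's own feedback is negligible.* Given $\mathcal H$, the vector $\mathbf U$ has covariance $[\psi][\psi]'$. By (E1),

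$$\|B[\psi]\|_{\mathrm{Frobenius}}^2\le\mathbb E|\mathbf u-\alpha_ld|^2=O(1/K).$$

Hence $B\to0$ and $G_B\to[G]$.

*Step 3: optimality of the schedules.* By Appendix A.2, the equilibrium consumption is $\mathbf u=\tilde\alpha d+\mathbf u^0$, where $\tilde\alpha=(I-BS_B)^{-1}\alpha_l$ and $\mathbf u^0$ is a function of $(\mathcal H,\mathbf U^0)$. The deadline constraint gives $\mathbf 1'\tilde\alpha=1$ and $\mathbf 1'\mathbf u^0=0$.

For any fixed schedule $\xi$, the deviation $\xi d+\mathbf u^0$ is feasible and has second moment $O(1/K)$. By (6), it changes $J$ by

$$\frac{\sigma_l^2}{K}\big(\xi'G_B\xi-\tilde\alpha'G_B\tilde\alpha\big).$$

By (E2) and Step 2, the limit of $\alpha_l$ minimizes $Q_G$.

*Step 4: price changes are unpredictable.* Put $h=\eta\psi$ and

$$f=\mathbb E[p(1)-p(0)\mid\mathcal H]=\sum_{k\ge2}h_k\epsilon(1-k).$$

If $f\ne0$, let an agent of type $L$ move the amount $K^{-1/2}f/\|f\|_{L^2}$ from age $1$ to age $0$. Denote this change of $\mathbf u$ by $\Delta$. It changes $J$ by

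$$\mathbb E[\Delta'\mathbf p+\mathbf u'G_B\Delta+\Delta'G_B\Delta]=-K^{-1/2}\|f\|_{L^2}+O(1/K).$$

So (E2) forces $\sum_{k\ge2}h_k^2\to0$. The first $L$ coefficients of $h$ converge to those of $(1-z)GA$. In the limit, therefore, $(1-z)GP\equiv g-\gamma z$ for some $g$ and $\gamma$, and $(g,\gamma)\neq(0,0)$ because $[G]\ne0$. This proves (a).

*Step 5: marginal cost pricing.* Let $J_l$ be the equilibrium cost of type $l$. By stationarity, the expected payment per period equals that of one arriving cohort. Since $\mathbb E[d\,p(s-1)]=0$, this gives $V=K\sum_lJ_l$. Consuming everything on arrival costs $\sigma_l^2/K$, so $V\le1+o(1)$.

Now $h=(1-z)\psi$, so Step 4 gives $\psi_k-\psi_1\to0$ for each $k\ge1$. Since $\|\psi\|$ is bounded, $\psi_k\to0$ for each $k\ge1$. Thus $g=\gamma=1$ and $G\equiv1/P$.

For this $G$, the vector $[G]A$ equals $(a,0,\dots,0)$. Hence

$$\sum_l\sigma_l^2Q_G(\alpha_l)=Q_G(A)=a^2.\tag{7}$$

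The deviation $\mathbf u=\alpha_ld$ gives $KJ_l\le\sigma_l^2Q_G(\alpha_l)+o(1)$. By (7) and Lemma 1, $V\to a^2$.

Finally, $c_k\to1-a$ for every $k$. By (5), $Z\to\infty$ if $a\neq1$. ∎

### A.4 From reduced equilibria to limit equilibria

**Lemma 3.** Take a reduced equilibrium with $g=1$. Let schedules $\alpha_l^K\to\alpha_l$, with factors $A^K$, and functions $\psi^K$ satisfy the hypotheses of Lemma 2. Let $\eta$ be a fixed summable series with $\eta_0=1$, and put $h=\eta\psi^K$. Suppose that

$$\Big\|\frac{A^K-\psi^K}{1-z}\Big\|^2=o(K),\qquad h_1\to-a\gamma,\qquad \sum_{k\ge2}h_k^2=o(1/K).$$

Then the profiles of Lemma 2 form a limit equilibrium under $\eta$.

*Proof.* In these profiles an agent reacts only to demand observed before his arrival, so $B=0$. The only feedback term is

$$y_0=\frac{A^K-\psi^K}{K(1-z)}\,\epsilon,$$

so $\mathbb E|\mathbf v|^2=o(1/K)$. This gives (E1). Since $h_0\to a$, we also have

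$$G_B=\Big[\frac{h}{(1-z)A^K}\Big]\to[G].$$

We first show that

$$\big\|\mathbb E[p^0_{j+1}-p^0_j\mid\mathcal F_j]\big\|_{L^2}=o(K^{-1/2}).\tag{8}$$

Let $\boldsymbol\epsilon=(\epsilon(0),\dots,\epsilon(l-1))$ and $\boldsymbol\epsilon^0=\boldsymbol\epsilon-[A^K]^{-1}\alpha_l^Kd$. The vector $\boldsymbol\epsilon^0$ is a function of $\mathbf W-\alpha_l^Kd$ and $\mathcal H$, so it is uncorrelated with $d$. It is also uncorrelated with $\mathcal H$, because $\boldsymbol\epsilon$ and $d$ are. Being Gaussian, it is independent of $(d,\mathcal H)$. Its covariance is at most $I$ and equals $I+O(1/K)$.

Up to an $\mathcal H$-measurable term, $\mathbf U^0=[\psi^K]\boldsymbol\epsilon^0$. So $\mathcal F_j=\sigma(d,\mathcal H,\epsilon^0_0,\dots,\epsilon^0_{j-1})$.

Set $\epsilon^0_t=\epsilon(t)$ for $t<0$. The increment from $j$ to $j+1$ of the vector $\mathbf p^0+G_B\mathbf v=\mathbf p-G_B\alpha_l^Kd$ is

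$$\sum_{k\ge0}h_k\epsilon^0_{j+1-k}.$$

Given $\mathcal F_j$, the terms with $k=0,1$ have conditional means of $L^2$ norm $O(1/K)$. The remaining terms, and $G_B\mathbf v$, have $L^2$ norm $o(K^{-1/2})$. This proves (8).

Now consider a deviation $\mathbf u+\Delta$, where $\Delta$ is adapted, $\mathbf 1'\Delta=0$ and $\mathbb E|\Delta|^2=O(1/K)$. By (6), $J$ changes by

$$\mathbb E[\Delta'\mathbf p^0]+\mathbb E[\Delta'(G_B+G_B')\mathbf u]+\mathbb E[\Delta'G_B\Delta].$$

We bound the three terms.

- The first equals $-\sum_j\mathbb E[(\Delta_0+\dots+\Delta_j)(p^0_{j+1}-p^0_j)]$. It is $o(1/K)$ by (8).
- The first-order condition for $\alpha_l$ says that $([G]+[G]')\alpha_l$ is a multiple of $\mathbf 1$. Since $\mathbf u=\alpha_l^Kd+\mathbf v$, the second term is $o(1/K)$.
- The second-order condition says that $Q_G\ge0$ on vectors with zero sum. So the third term is at least $-o(1/K)$.

These estimates are uniform over the deviations allowed in (E2). ∎

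Suitable schedules $\alpha_l^K$ always exist. Keep $\alpha_l$ for $l<L$, and take

$$\alpha_L^K(z)=\alpha_L(r_Kz)/\alpha_L(r_K),\qquad r_K\uparrow1.\tag{9}$$

For $r_K$ near $1$ this polynomial has no zero on the unit circle, so $A^K$ has none in the closed disk. If $\alpha_L$ is outer, so is $\alpha_L^K$.

### A.5 A rational representation of the impact kernel

Fix a reduced equilibrium, and let $\lambda=2Q_G(\alpha_L)$. By homogeneity and continuity, $2Q_G(\xi)\ge\lambda\,\xi(1)^2$ for all $\xi$ of degree at most $n$. Applying (F2) to $[G]+[G]'-\lambda\mathbf 1\mathbf 1'$ gives

$$2Q_G(\xi)=\lambda\,\xi(1)^2+\int|\xi|^2d\mu.\tag{10}$$

Taking $\xi=\alpha_L$ shows that $\mu$ is carried by the zeros of $\alpha_L$. So $\mu$ has finitely many atoms, none of them at $1$. Define

$$F(z)=\frac\lambda2\,\frac{1+z}{1-z}+\frac12\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta).\tag{11}$$

This function is rational and odd. Comparing coefficients with (10) gives $F\equiv G$. Hence $F\ne0$, and

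$$(1-z)PF\equiv g-\gamma z,\qquad F(0)=g=-F(\infty),\qquad \lambda\le2g.\tag{12}$$

The last inequality is an equality only if $\mu=0$. The number $\lambda$ may be negative.

### A.6 Existence under marginal cost pricing

**Lemma 4.** For every mix of types, marginal cost pricing admits a limit equilibrium, and $Z\to\infty$ in every such equilibrium.

*Proof.* Fix $C>4^n/\min_l\sigma_l^2$. Let $\mathcal K_l$ be the set of functions $|\xi|^2$ with $\deg\xi<l$, $\xi(1)=1$ and $\|\xi\|^2\le C$. By (F1), this set is convex and compact.

Each point of $\prod_l\mathcal K_l$ determines $G=1/P$ continuously, and $Q_G$ is linear on each $\mathcal K_l$. Kakutani's theorem gives schedules such that $|\alpha_l|^2$ minimizes $Q_G$ over $\mathcal K_l$ for every $l$.

Since $Q_G(1)=1$, identity (7) gives $a\le1$. Therefore $\sigma_l^2\|\alpha_l\|^2\le\|A\|^2\le4^n$, and the constraint $\|\xi\|^2\le C$ is slack. A local minimum of a linear function on a convex set is global. So these schedules form a reduced equilibrium with $g=\gamma=1$.

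Apply Lemma 3 with the schedules (9), with $\eta=1-z$, and with $\psi^K=\psi_{a_K,\kappa_K}$, where $a_K=A^K(0)$ and $\kappa_K=K^{-1/2}$. Its hypotheses hold because

$$\Big\|\frac{A^K-\psi^K}{1-z}\Big\|^2=O(K^{1/2}),\qquad h_1\to-a,\qquad \sum_{k\ge2}h_k^2=O(K^{-3/2}).$$

This proves existence.

By Proposition 1(b), applied to every subsequence, it remains to exclude $a=1$ when $g=\gamma=1$. If $a=1$, then (7) and $Q_G(\alpha_l)\le Q_G(1)=1$ force $\lambda=2$. Then $\mu=0$ and $P\equiv(1-z)/(1+z)$. This gives $|P_n|=2$, contrary to (2). ∎

### A.7 The common deadline and the proof of Theorem 1

**Lemma 5.** Let $\mathcal L=\{L\}$. Every reduced equilibrium has $a\ge a_*$. If $g=\gamma=1$, then, with $\omega_1=\pi/(2L-1)$,

$$a=\sin\frac{\omega_1}2,\qquad P=1+2\sum_{k=1}^n\cos(k\omega_1)z^k .$$

*Proof.* On the unit circle $|\alpha_L|=a|P|$, so the atoms of $\mu$ are zeros of $P$. Hence $(1-z)PF$ is a polynomial of degree at most $L$. Its coefficient of $z^L$ is $-P_nF(\infty)=gP_n$. By (12),

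$$(1-z)PF=g-\gamma z+gP_nz^L.\tag{13}$$

We must show that $P(1)\le1/a_*$. Note that $1/a_*=2/(1-\cos\frac\pi L)\ge2$.

*Case 1: $g=0$.* Oddness and (13) give $P(z)=zP(1/z)$. So $P=1+z$ and $P(1)=2$.

In the remaining cases $g\neq0$. Put $\delta=\gamma/g$ and $N=1-\delta z+P_nz^L$. Since $F(0)=-F(\infty)\neq0$, the numerator $M$ of $F$ in lowest terms is nonconstant, has the same degree as the denominator, and satisfies $M(0)\ne0$.

By (13), $M$ divides $N$. By oddness, the zeros of $M$ are invariant under $z\mapsto1/z$, so $M$ also divides $N^*=z^LN(1/z)$. Hence $M$ divides

$$(z-\delta)N-P_nzN^*=(1-\delta z)(z-\delta)-P_n^2z.\tag{14}$$

*Case 2: $g\neq0$ and $\delta=0$.* Now (14) forces $P_n^2=1$. So all zeros of $P$ lie on the unit circle, and $P(1)\ne0$ gives $P_n=1$. Letting $z\to1$ in (13) gives $\lambda P(1)=2g$.

If $g<0$, then $\lambda\le2g$ gives $P(1)\le1$.

If $g>0$, then $\lambda>0$ and $F$ is positive. Its zeros are roots of $1+z^L$. Apply (F3) to $g/F$ and pair conjugate poles. This gives

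$$\frac gF=\int\frac{1-z^2}{1-2xz+z^2}\,d\nu(x),\qquad P=(1+z)(1+z^L)\int\frac{d\nu(x)}{1-2xz+z^2},\tag{15}$$

where $\nu$ is a probability measure on the points $\cos\frac{(2j-1)\pi}L$. Hence

$$P(1)=\int\frac{2}{1-x}\,d\nu(x)\le\frac1{a_*}.$$

*Case 3: $g\neq0$ and $\delta\neq0$.* The polynomial (14) equals $-\delta(1-2xz+z^2)$, where the real number $x$ is defined by

$$1-2x\delta+\delta^2=P_n^2.\tag{16}$$

We claim that

$$F=g\,\frac{1-2xz+z^2}{1-z^2}.$$

By oddness, each of $\pm1$ is a zero or a pole of $F$, of odd order. If both are poles, then $\deg M=2$ and the claim follows. If $\pm1$ is a zero, then $x=\pm1$ and $M$ is proportional to $1\mp z$. The only pole is then at $\mp1$, and the claim holds again.

Equation (13) now reads

$$(1-2xz+z^2)P=(1+z)(1-\delta z+P_nz^L).\tag{17}$$

In particular, $(1-x)P(1)=1-\delta+P_n$. By (16) and $|P_n|\le1$, the number $\delta$ lies between $0$ and $2x$. Two ranges of $x$ are now immediate.

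- If $x<0$, then $P(1)\le(2-2x)/(1-x)=2$.
- If $0\le x\le\cos\frac\pi L$, then $P(1)\le2/(1-x)\le1/a_*$.

For the remaining range, define the Chebyshev polynomials $s_0=0$, $s_1=1$, $s_{k+1}=2xs_k-s_{k-1}$. Thus $s_k(\cos\omega)=\sin k\omega/\sin\omega$.

Whenever $x\ne-1$, equation (17) gives $P=(1+z)\tilde P$ with $(1-2xz+z^2)\tilde P=N$. Solving for the coefficients from the top degree down gives

$$P_ns_n=1,\qquad \tilde P_k=\frac{s_{n-k}}{s_n},\qquad \delta=\frac{s_L}{s_n}.\tag{18}$$

For $x\ge\cos\frac\pi L$, the numbers $s_1,\dots,s_n$ are positive. By induction, the ratios $s_{k+1}/s_k=2x-s_{k-1}/s_k$ increase with $x$ for $1\le k<n$. So $P(1)=2\sum_{k=1}^ns_k/s_n$ is at most the value of this expression at $x=\cos\frac\pi L$. That value is

$$\frac{2\cot\frac{\pi}{2L}}{\sin\frac\pi L}=\frac1{a_*}.$$

This proves the first assertion.

*Marginal cost pricing.* If $g=\gamma=1$, we are in Case 3 with $\delta=1$. Then $P_n^2=2-2x$, so $x\in[\frac12,1]$. By (18), $s_L=s_n$. This excludes $x=1$, and it gives $x=\cos\omega$ with $0<\omega\le\pi/3$ and $\cos\big((n+\frac12)\omega\big)=0$. In particular, $\omega\ge\omega_1$.

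Since $(1-x)P(1)=P_n$, we have $P_n=2\sin\frac\omega2$ and $a=\sin\frac\omega2$. Moreover, $N=(1-2xz+z^2)\tilde P$ is outer. We show that this excludes $\omega>\omega_1$.

For $\phi\in(\omega_1,\pi/L)$, put $r=\sin L\phi/\sin n\phi$, which lies in $(0,1)$. Then

$$re^{i\phi}-1=\frac{\sin\phi}{\sin n\phi}\,e^{iL\phi}.$$

So $re^{i\phi}$ is a root of $1-z+cz^L$, where $c=r^{-L}\sin\phi/\sin n\phi$. The number $c$ is continuous in $\phi$. It tends to $2\sin\frac{\omega_1}2$ at the left end of the interval and to $\infty$ at the right end.

Hence $N$ has a root in the open disk whenever $P_n>2\sin\frac{\omega_1}2$. Therefore $\omega=\omega_1$. Finally, (17) gives $P\equiv(1-z^2)/(1-2xz+z^2)$, which is the stated polynomial. ∎

*Proof of Theorem 1.* Existence and $Z\to\infty$ are given by Lemma 4. By Proposition 1(b) and Lemma 5, every subsequence has a further subsequence along which $V$ and $A$ converge to the stated limits. ∎

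### A.8 Proof of Theorem 2

(a) It suffices to consider subsequences along which $V$ is bounded. The bounds then follow from Proposition 1(a), Lemma 5 and Lemma 1.

(b) We first construct, for each $a\in[a_*,1)$, a reduced equilibrium with $g=1$ and $\alpha_L=aP$.

*First family.* Take any probability measure $\nu$ on the points $\cos\frac{(2j-1)\pi}L$, and define $F$ and $P$ by (15) with $g=1$. Then $F$ is positive and odd, $P$ is a polynomial of degree $n$ with $P(0)=1$, and $(1-z)PF=1+z^L$.

It follows that $P$ is outer, and that every pole of $F$ other than $1$ is a zero of $P$. By (F3), $F$ has the form (11) with $\mu$ carried by the zeros of $P$. For $\gamma=0$ we have $G\equiv F$, so (10) holds. Hence $P/P(1)$ minimizes $Q_G$.

As $\nu$ varies, $1/P(1)$ covers $[a_*,1]$ if $L$ is odd, and $[a_*,1-a_*]$ if $L$ is even.

*Second family.* Let $L$ be even and $a>1-a_*$. Since $a_*\le1/L$, the number $b=1/a-1$ is less than $1/n$. Put

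$$P=1+b(z-z^2+\dots+z^n),\qquad \gamma=-(1+b).$$

Then $P$ has no zero in the closed disk, $P(1)=1/a$, and $(1+z)P\equiv1-\gamma z$. So $G\equiv(1+z)/(1-z)$ and $Q_G(\xi)=\xi(1)^2$. Every schedule, in particular $aP$, is a minimizer.

*Implementation.* Let $a=\max\{\kappa,a_*\}$. Use the schedules (9) in the first family, and $\alpha_L^K=\alpha_L$ in the second. With $a_K=A^K(0)$, set

$$\eta=\frac{a(1-\gamma z)}{\psi_{a,\kappa}},\qquad \psi^K=\psi_{a,\kappa}\cdot\frac{a_K+(a-a_K)z}{a}.$$

For large $K$, the hypotheses of Lemma 2 hold. Either $\gamma=0$ or $a_K=a$, so $h=\eta\psi^K$ has degree at most one, and $h_1\to-a\gamma$. The norm in the first hypothesis of Lemma 3 is bounded. So Lemma 3 gives a limit equilibrium.

Since $\psi^K-\psi_{a,\kappa}=(a_K/a-1)(1-z)\psi_{a,\kappa}$, Lemma 2 shows that $V$ and $Z$ converge to the values in (3). If $\kappa\le1-a_*$, the first family applies and $\eta$ is the rule (4). ∎

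### A.9 Proof of Theorem 3

For (c), let every type use the schedule $\big(\frac{1+rz}{1+r}\big)^{m-1}$. Apply Lemma 2 with $\psi_{a,\kappa}$, and let $r\uparrow1$ and $\kappa\downarrow0$.

Existence and $Z\to\infty$ in (a) are given by Lemma 4. By Proposition 1 and Lemma 1, it remains to prove that every reduced equilibrium has $P(1)\le10L^2$, and that $P(1)\le9L$ if $g=\gamma=1$. For $L\le3$, both follow from $P(1)\le2^n$. Assume $L\ge4$.

*Step 1: factorization.* We claim that, for some $\tau\in[-1,1]$, the function

$$\tilde F=\frac{(1-z)^2}{(\tau-z)(1-\tau z)}\,F$$

is positive. If $\lambda\ge0$, take $\tau=1$.

Let $\lambda<0$, so that $F(r)\to-\infty$ as $r\uparrow1$. The multiplier of $F$ is invariant under $z\mapsto1/z$, and it equals $|1-z|^2/|1-\tau z|^2$ on the unit circle. So $\tilde F$ is odd and has no pole at $1$, and it has positive weights at the atoms of $\mu$. There are two possibilities.

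- If $F$ has a zero in $(-1,1)$, let $\tau$ be that zero. By oddness, $F$ also vanishes at $1/\tau$, read as $\infty$ if $\tau=0$. So $\tilde F$ has no further pole.
- Otherwise $F<0$ on $(-1,1)$. Then $\mu$ has no atom at $-1$, and $F(-1)=0$ by oddness. Take $\tau=-1$. The only possible further pole of $\tilde F$ is a simple pole at $-1$. Its weight is nonnegative because $\tilde F>0$ on $(-1,1)$.

In both cases $\tilde F$ is a nonnegative combination of the kernels in (F3), plus a constant that vanishes by oddness. Since $\tilde F\neq0$, the claim follows.

*Step 2: a recursion for $P$.* Put

$$R=\frac{1-z}{1-\tau z}\cdot\frac{\tilde F(0)}{\tilde F},\qquad \delta=\frac{\gamma}{\tilde F(0)} .$$

By (F3), the coefficients of $\tilde F(0)/\tilde F$ are at most $2$ in absolute value. So, for $k\le n$,

$$|R_k|\le4L,\qquad |R_0+\dots+R_k|\le2L .$$

If $\tau\ge0$, the coefficients of $(1-z)/(1-\tau z)$ have absolute sum at most $2$, and hence $|R_k|\le4$.

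By (12), $g=\tau\tilde F(0)$ and $(\tau-z)P\equiv(\tau-\delta z)R$. Writing $R_{\le k}$ for the truncation of $R$ at degree $k$, this gives the polynomial identity

$$(\tau-z)P=(\tau-\delta z)R_{\le n}+(\delta R_n-P_n)z^L.\tag{19}$$

*Step 3: $|\delta|<4$.* If $\tau=0$, the coefficient of $z$ in (19) gives $\delta=1$.

Suppose that $\tau\neq0$ and $|\delta|\ge4$. Evaluate (19) at $z_0=\tau/\delta$, and use (2) together with $|z_0|\le1/|\delta|$. This gives

$$(|\delta|-1)^L\le4L|\delta|+1 .$$

But the left side is at least $3^L|\delta|/4$, which exceeds the right side for $L\ge4$.

*Step 4: the general bound.* If $\tau<0$, evaluate (19) at $z=1$:

$$(\tau-1)P(1)=\tau R_{\le n}(1)-\delta R_{\le n-1}(1)-P_n .$$

So $P(1)\le10L+1\le10L^2$.

If $\tau\ge0$, comparing coefficients in (19) gives

$$P_{k-1}=\tau P_k-\tau R_k+\delta R_{k-1}\qquad(1\le k\le n).$$

Hence $|P_{k-1}|\le|P_k|+20$. Since $|P_n|\le1$, we get $P(1)\le L+10nL\le10L^2$.

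*Step 5: marginal cost pricing.* If $g=\gamma=1$, then $\delta=\tau>0$. The last recursion becomes

$$P_{k-1}-R_{k-1}=\tau(P_k-R_k)-(1-\tau)R_{k-1}.$$

Starting from $|P_n-R_n|\le5$, it gives $|P_k-R_k|\le5$ for all $k\le n$. So $|P_k|\le9$ and $P(1)\le9L$. ∎

## References

[1] Q. Huang, M. Roozbehani and M. A. Dahleh. Efficiency-risk tradeoffs in dynamic oligopoly markets, with application to electricity markets. arXiv:1209.0229. Chapter numbers refer to the version that forms Huang's MIT thesis.

[2] A. S. Kyle. Continuous auctions and insider trading. *Econometrica* 53, 1985.

[3] A. Madhavan, M. Richardson and M. Roomans. Why do security prices change? A transaction-level analysis of NYSE stocks. *Review of Financial Studies* 10, 1997.

[4] J.-P. Bouchaud, Y. Gefen, M. Potters and M. Wyart. Fluctuations and response in financial markets: the subtle nature of "random" price changes. *Quantitative Finance* 4, 2004.

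[5] M. Vodret, I. Mastromatteo, B. Tóth and M. Benzaquen. A stationary Kyle setup: microfounding propagator models. arXiv:2011.10242.

[6] G. Huberman and W. Stanzl. Price manipulation and quasi-arbitrage. *Econometrica* 72, 2004.

[7] A. Alfonsi, A. Schied and A. Slynko. Order book resilience, price manipulation, and the positive portfolio problem. *SIAM Journal on Financial Mathematics* 3, 2012.

[8] M. Rostek and M. Weretka. Information and strategic behavior. *Journal of Economic Theory* 158, 2015.

[9] J. Lee and A. S. Kyle. Information and competition with speculation and hedging. Working paper, 2017.

[10] Y. Sannikov and A. Skrzypacz. Dynamic trading: price inertia and front-running. Working paper, 2016.

[11] Y. Nakahira, A. Ferragut and A. Wierman. Generalized exact scheduling: a minimal-variance distributed deadline scheduler. arXiv:2004.12280.

[12] J. N. Tsitsiklis and Y. Xu. Pricing of fluctuations in electricity markets. arXiv:1207.2848.

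[13] M. Jeon, L. Tong and Q. Zhao. Price-based distributed scheduling of flexible demands in energy communities. arXiv:2607.15570.

[14] Z. Jiang, X. Nie and S. Skoulakis. The welfare gap of strategic storage: universal bounds and price non-linearity. arXiv:2602.19660.

[15] U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications.* University of California Press, 1958.
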